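# On the Hardness of Sampling from Conditionally Log-Concave Distributions without Conditional Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Chained Langevin Dynamics (Chained-LD), proposed by Cheng, Fu and Farnia, splits a vector in $\mathbb R^d$ into $n=d/Q$ patches and samples them in order. It converges in polynomial time when each patch is well behaved given the earlier ones. However, it queries conditional scores, whereas vanilla Langevin dynamics queries the joint score. We determine how much of its guarantee survives with joint queries only. We consider targets with a $\kappa$-smooth joint potential whose conditionals are $1$-strongly log-concave with mode at the origin. For every fixed $\kappa>1$ and every patch size, the optimal number of joint queries is $2^{\Theta(d/Q)}$, up to factors polynomial in $d$. For growing $\kappa\le Q/n$, it is $\kappa^{\Theta(n)}$ in the same sense. Thus the costs of the patches add under conditional queries and multiply under joint queries. The lower bounds apply to all adaptive randomized algorithms, even with exact derivatives of every order. Both upper bounds are attained by vanilla Langevin dynamics.

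## 1 Introduction

Langevin dynamics (LD) samples from a density $P\propto e^{-V}$ on $\mathbb R^d$ by repeating the update
$$x\leftarrow x-h\nabla V(x)+\sqrt{2h}\,\xi,\qquad \xi\sim\mathcal N(0,I_d).$$
Cheng, Fu and Farnia [1] showed that a light, wide mixture component can mask the other components, so that LD needs exponentially many steps in $d$. Their remedy, Chained-LD, uses the factorization
$$P(x)=\prod_{j=1}^nP(x_j\mid x_{<j}),\qquad x_j\in\mathbb R^Q,\quad d=nQ,$$
and runs LD on one factor at a time. Their Theorem 4 gives total variation error $\varepsilon$ in $\tilde O(d^3/\varepsilon^2)$ iterations, under regularity assumptions on the factors.

Two things change between LD and Chained-LD. The dynamics runs in a lower dimension, and the sampler receives $\nabla_{x_j}\log P(x_j\mid x_{<j})$, in which the later patches have already been integrated out. A Bayesian posterior or a physical energy usually supplies only $V$ and its derivatives. It is therefore natural to ask whether the guarantee of [1] can be improved to use only these quantities. For a single log-concave patch it can.

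We show that the cost of dropping conditional scores is exponential in the number of patches. This holds even when the joint potential is smooth and every conditional has condition number $1.01$. The base of the exponential also grows polynomially with the condition number. For example, there are instances with $n$ patches and $\kappa=d^{1/3}$ that require $d^{\Omega(n)}$ joint queries, although Chained-LD takes a fixed polynomial number of iterations for every $n$. The main construction uses the normalizing constant of each conditional to cancel the informative part of the preceding one.

The contributions are:

- A lower bound of $2^{\Omega(d/Q)}$ for every fixed $\kappa>1$, with the correct order of the exponent as $\kappa\to1$ (Theorem 1).
- A lower bound of $\min\{\kappa,Q/n\}^{n/32}$, which is the main result (Theorem 2).
- Upper bounds that match up to a constant in the exponent and a factor polynomial in $d$, when $\kappa$ is bounded or $\kappa\le Q/n$ (Theorem 3 and Corollary 1).

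**Notations:** The $j$-th patch of $x$ is $x_j$, its $i$-th coordinate is $x[i]$, and $\nabla_j$ is the gradient in $x_j$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 2 Related Works

**Sampling through Conditional Factorizations:** Meng et al. [2] learn univariate conditional scores and sample coordinate by coordinate. Guth et al. [3] introduced conditionally strongly log-concave models and proved learning and sampling guarantees for them. These samplers, like Chained-LD, work with a model of each conditional. We know of no earlier superpolynomial lower bound for this class when only the joint potential is available.

**Query Lower Bounds for Sampling:** Exponential lower bounds for smooth non-log-concave targets are due to Lee, Risteski and Ge [5], and were sharpened by He and Zhang [6]. These results place no constraint on the conditionals, so they do not give a bound for the class studied here. Smooth, jointly strongly log-concave targets have strongly log-concave conditionals, but their complexity is at most polynomial. Lower bounds for them appear in [7, 8]. At fixed condition number their complexity is $d^{o(1)}$ [9], and more precisely $\exp((\log d)^{1/2+o(1)})$ [10]. Zhou and Suzuki [8] also prove a lower bound linear in the log-Sobolev condition number, for targets that need not have log-concave conditionals.

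**Proof Techniques:** Theorem 1 uses the hidden-region argument of [5, 6], with an instance inspired by the masking component of [1]. Within one patch, Theorem 2 uses Nemirovski's staircase of hidden linear functions [11] with local smoothing, as in [12]. We pass to randomized algorithms by the zero-chain argument of [13, 14]. The new ingredient is a composition of these chains that multiplies their lengths, preserves conditional log-concavity, and keeps the smoothness independent of $n$. The upper bounds apply known methods: the two-scale criterion [15, 16, 17], the analysis of LD in [18], and importance sampling in the spirit of [19].

## 3 Preliminaries

### 3.1 Conditionally Log-Concave Distributions

Write $U_j(x_j\mid x_{<j})=-\log P(x_j\mid x_{<j})$. Derivatives of $U_j$ are taken in $x_j$.

**Definition 1.** The class $\mathcal C(n,Q,\kappa)$ consists of the densities $P\propto e^{-V}$ with $V\in C^2(\mathbb R^{nQ})$ such that, for all $x$ and $j$,

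1. $\|\nabla^2V(x)\|\le\kappa$;
2. $\nabla^2U_j(x_j\mid x_{<j})\succeq I_Q$;
3. $\nabla U_j(0\mid x_{<j})=0$.

Lemma 1 in the appendix gives $\nabla^2U_j\preceq\kappa I_Q$. Hence these targets satisfy Assumption 4 of [1] with $m_Q=1$, $L_Q=\kappa$ and $R_Q=0$. Chained-LD samples them with $\mathrm{poly}(d,\kappa,1/\varepsilon)$ conditional-score queries. This is stated in [1] for constant $Q$, and follows for every $Q$ by applying [4] to each patch in the same way. Joint smoothness is not assumed in [1], and requiring it only strengthens our lower bounds.

### 3.2 Joint Queries

**Definition 2.** A joint query at $x$ returns $V(x)$ and $\nabla V(x)$. Let $\mathsf T(n,Q,\kappa)$ be the least $q$ for which some randomized algorithm, using at most $q$ adaptive joint queries, samples every $P\in\mathcal C(n,Q,\kappa)$ within total variation distance $1/4$.

Query locations and computation between queries are unrestricted. Both lower bounds remain valid if a query reveals the germ of $V$ at $x$, and thus all its derivatives.

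## 4 Theoretical Analysis of the Hardness of Joint Queries

### 4.1 Nearly Gaussian Conditionals

We start with condition numbers close to one. The proof is in Appendix A.1.

**Theorem 1.** *Let $1<\kappa\le2$ and $D=\min\{(\kappa-1)^2d,\ (\kappa-1)n\}$. If $D\ge C$, then*
$$\mathsf T(n,Q,\kappa)\ge e^{cD}.$$
*The hard targets satisfy Definition 1 for every ordered partition of the coordinates into patches of size $Q$.*

Each hard target is a mixture of a Gaussian of exponentially small weight and a component displaced in a hidden direction. The Gaussian determines the joint score wherever the sampler is likely to look. The displacement is spread over all coordinates, so it changes each conditional only slightly.

### 4.2 General Condition Numbers

The next theorem shows that every additional patch can multiply the cost by a power of the condition number. Its proof is in Appendix A.2.

**Theorem 2.** *Let $n\ge1$ and $K=\min\{\kappa,Q/n\}$. If $K\ge C$, then*
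$$\mathsf T(n,Q,\kappa)\ge K^{n/32}.$$
*The bound holds even if the algorithm is asked to sample only the first patch.*

In the construction, each conditional contains a list of $N=K^{\Omega(1)}$ hidden directions that can be found only in order. A conditional-score query can expose the next direction immediately. The joint potential also contains the log-normalizer of patch $j+1$, which is a function of the earlier patches. We tune this normalizer to cancel exactly the term that would expose the next direction of patch $j$.

The cancellation persists until the sampler has found the whole list of patch $j+1$. Each advance in patch $j$ then replaces that list by an independent one. The sampler must therefore step through a counter with $n$ digits. Interactions involve at most three consecutive patches, so the smoothness does not grow with $n$.

## 5 Matching Upper Bounds

We say that $P$ has Poincaré constant at most $C_P$ if $\operatorname{Var}_Pf\le C_P\,\mathbb E_P|\nabla f|^2$ for all bounded $C^1$ functions with bounded gradient. The proofs for this section are in Appendix B.

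**Theorem 3.** *Let $P\in\mathcal C(n,Q,\kappa)$ and $0<\varepsilon<1$.*

*(a) The Poincaré constant of $P$ is at most $1+\kappa+\dots+\kappa^{n-1}$.*

*(b) Vanilla LD, started from $\mathcal N(0,I_d/\kappa)$ and stopped at a uniformly random time, reaches total variation error $\varepsilon$ with $O(n^2d^2\kappa^{2n+1}\varepsilon^{-4})$ gradient queries.*

*(c) Importance resampling from $\mathcal N(0,I_d)$ reaches error $1/4$ with $O(e^{4(\kappa-1)^2d})$ value queries.*

**Corollary 1.** *Under the hypotheses of Theorem 1,*
$$e^{cD}\le\mathsf T(n,Q,\kappa)\le Cd^4e^{4D}.$$
*If $C\le\kappa\le Q/n$, then*
$$\kappa^{n/32}\le\mathsf T(n,Q,\kappa)\le Cd^4\kappa^{2n+1}.$$

Since $\mathsf T$ is nondecreasing in $\kappa$, these results have the following consequences.

- For fixed $\kappa>1$, polynomially many joint queries suffice if and only if there are $O(\log d)$ patches. The constant patch sizes of [1] require $2^{\Omega(d)}$ queries.
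- For $Q=1$, polynomially many queries suffice if and only if $\kappa-1=O(\sqrt{\log d/d})$.
- For $\kappa=d^{1/3}$ and $n\le d^{1/3}$, the complexity is $d^{\Theta(n)}$. In particular, no bound $f(n)\,\mathrm{poly}(d,\kappa)$ holds for any function $f$.

## 6 Conclusion

The polynomial guarantee of Chained-LD cannot be extended to samplers that use only the joint potential. In the ranges of Corollary 1, the worst-case cost of every such sampler is at least a fixed power of the upper bound, up to factors polynomial in $d$. The exponential advantage on this class therefore comes from access to the conditionals.

We have not matched the constants in the exponents. When $\kappa$ grows much faster than $Q/n$, our exponents can also differ by a factor of order $\log\kappa$. The results do not concern scores of Gaussian-smoothed densities, which form a different oracle.

## Appendix A: Lower Bounds

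We use three standard facts; see [20] for the first two.

- An $\alpha$-strongly log-concave measure has Poincaré constant at most $1/\alpha$.
- A density $p\propto e^{-U}$ satisfies $\mathrm{KL}(p\,\|\,\mathcal N(0,I))\le\frac12\mathbb E_p|\nabla U(x)-x|^2$.
- For independent uniform signs $\theta_i$, Hoeffding's inequality gives $\Pr(\sum_i\theta_ia_i\ge t)\le e^{-t^2/(2|a|^2)}$.

We also need the usual formulas for derivatives of a marginal.

**Lemma 1.** *If $V\in C^2$, $\|\nabla^2V\|\le L$ and $e^{-V}$ is integrable, then*
$$\nabla U_j=\mathbb E[\nabla_jV\mid x_{\le j}],\qquad \nabla^2U_j=\mathbb E[\nabla_j^2V\mid x_{\le j}]-\operatorname{Cov}(\nabla_jV\mid x_{\le j}).\tag{1}$$

*Proof.* Write $z=x_{\le j}$, $y=x_{>j}$ and $p(z)=\int e^{-V(z,y)}dy$. The function $e^{L|z|^2/2}p(z)$ is an integral of convex functions and is finite almost everywhere. Hence it is finite everywhere. Taylor's formula gives
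$$|V(z+w,y)-V(z,y)-\langle w,\nabla_zV(z,y)\rangle|\le L|w|^2/2.$$
Since $p(z+w)<\infty$ for all $w$, the vector $\nabla_zV$ has all exponential moments conditionally on $z$. The same Taylor bound then supplies dominating functions for differentiating $p$ twice under the integral. This gives (1). ∎

### A.1 Proof of Theorem 1

Fix a smooth odd function $\psi$ with $\psi'(0)=0$, $|\psi'|\le1$ and $\mathbb E\psi(\xi)^2\ge0.9$ for $\xi\sim\mathcal N(0,1)$, such that $|\psi|,|\psi''|\le b$ for an absolute constant $b\ge1$. One obtains $\psi$ by flattening the identity near zero and far from zero.

Fix also a smooth probability density on $[0.01,0.71]$ that is symmetric about $0.36$ and bounded by $3/2$. Let $f(t)=\mathbb E(t-\zeta)_+$, where $\zeta$ has this density. Put
$$\eta=\kappa-1,\qquad \delta=\frac{\min\{\eta,\sqrt{\eta/Q}\}}{20b},\qquad F(s)=\delta^2d\,f\Big(\frac s{\delta d}\Big).$$
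Then $\delta^2d=D/(400b^2)$, the function $F$ vanishes for $s\le0.01\delta d$, and
$$0\le F'\le\delta,\qquad0\le F''\le\frac3{2d},\qquad F(s)\ge\delta s-0.36\,\delta^2d.$$
For $\theta\in\{\pm1\}^d$, define
$$S_\theta(x)=\sum_{i=1}^d\theta_i\psi(x[i]),\qquad V_\theta(x)=\tfrac12|x|^2-F(S_\theta(x)).$$

**Membership in the class.** We have
$$\nabla^2V_\theta=I-F''\,\nabla S_\theta\nabla S_\theta^\top-F'\,\nabla^2S_\theta,$$
where $|\nabla S_\theta|^2\le d$ and $\|\nabla^2S_\theta\|\le b$. Thus $\|\nabla^2V_\theta\|\le1+b\delta\le1+\eta/20$.

Next, $\nabla_jV_\theta=x_j-F'\nabla_jS_\theta$. The vector $\nabla_jS_\theta$ depends only on $x_j$, has squared norm at most $Q$, and vanishes at $x_j=0$. By (1), we get $\nabla U_j(0\mid x_{<j})=0$ and
$$\nabla^2U_j\succeq\Big(1-\frac3{2n}-b\delta-\delta^2Q\Big)I\succeq(1-\eta/8)I,$$
where we used $\eta n\ge D\ge30$. Since $(1+\eta/20)/(1-\eta/8)\le\kappa$, the potential $V_\theta(x/\sqrt{1-\eta/8})$ satisfies Definition 1. The argument applies to every ordered partition. A known dilation does not change query complexity, so we continue with $V_\theta$.

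**The query bound.** On the open set $E_\theta=\{S_\theta<0.01\delta d\}$ we have $V_\theta=|x|^2/2$. The normalizer relative to the standard Gaussian satisfies
$$Z=\mathbb E\,e^{F(S_\theta)}\ge e^{-0.36\delta^2d}\big(\mathbb E\cosh(\delta\psi(\xi))\big)^d\ge e^{-0.36\delta^2d}(1+0.45\delta^2)^d\ge e^{0.04\delta^2d}.$$
So the target gives $E_\theta$ probability at most $1/Z\le0.01$ when $D\ge C$.

Run a $q$-query algorithm on the potential $|x|^2/2$, and draw $\theta$ independently and uniformly. By Hoeffding's inequality, its queries and its output all lie in $E_\theta$ with probability at least
$$1-(q+1)\exp\big(-\delta^2d/(20000b^2)\big).$$
This is at least $0.99$ if $q\le e^{cD}$ and $D\ge C$. On this event, the run on $V_\theta$ is identical. Hence for some $\theta$ the output lies in $E_\theta$ with probability at least $0.99$, and the total variation error exceeds $1/4$. ∎

### A.2 Proof of Theorem 2

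Let $N=\lfloor K^{1/31}\rfloor$, which we may assume exceeds any absolute constant. Then $\kappa\ge N^{31}$ and $Q\ge nN^{22}$. It suffices to prove a lower bound of $(N-1)^n$, since $N-1\ge K^{1/32}$ for large $K$. Set
$$R=N^5,\qquad r=\sqrt Q/R,\qquad B=r^2N^4,\qquad M=\lfloor Q/N\rfloor.$$
Thus $r^2\ge nN^{12}$ and $M\ge nN^{21}$. We work in the variables $y=x/r$. Let $\gamma$ be the Gaussian measure on $\mathbb R^Q$ with density proportional to $e^{-r^2|z|^2}$.

**A smooth minimum.** Let $\xi_i$ be independent, with a fixed smooth even density $\rho$ supported in $[-\frac12,\frac12]$. Define
$$\operatorname{smin}(t_1,\dots,t_k)=\mathbb E\min_i(t_i+\xi_i).$$
This function is smooth, concave and nondecreasing, and
$$\min t-\tfrac12\le\operatorname{smin}t\le\min t.\tag{2}$$
Its $i$-th partial derivative is the probability that $i$ attains the minimum. Consequently,
$$\partial_i\operatorname{smin}t\ne0\ \Longrightarrow\ t_i\le\min t+1.\tag{3}$$
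Differentiating these probabilities through the density $\rho$ gives $\sum_i|\partial_l\partial_i\operatorname{smin}|\le\int|\rho'|$. Hence $\|\nabla^2\operatorname{smin}\|\le C$ for every $k$. With two arguments, $\operatorname{smin}(a,m)=\min(a,m)$ if $|a-m|\ge1$. Also $\operatorname{smin}(a,a)=a-c_0$ for a constant $c_0\in(0,\frac12]$.

**The hidden directions.** A *node* is a word $\nu=(i_1,\dots,i_j)$ of length $1\le|\nu|=j\le n$, with $i_1,\dots,i_{j-1}\in\{1,\dots,N-1\}$ and $i_j\in\{1,\dots,N\}$. Call a word *internal* if it is empty, or if it is a node of length less than $n$ whose last letter is not $N$. An internal word $\pi$ has the children $\pi1,\dots,\pi N$. The last child $\pi N$ has no children.

List the nodes lexicographically, with each word before its extensions, as $\nu_1<\dots<\nu_J$. Then
$$\nu_J=(N),\qquad(N-1)^n\le J\le2N^n.$$

Fix $N$ disjoint sets of $M$ coordinates of $\mathbb R^Q$. For a node $\nu$ with last letter $i$, let $v_\nu$ have independent uniform entries $\pm M^{-1/2}$ on the $i$-th set and zeros elsewhere. Different nodes receive independent vectors. Vectors of siblings are always orthonormal.

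Call the family *incoherent* if $|\langle v_\nu,v_\mu\rangle|\le1/(18R^2)$ for all $\nu\ne\mu$. By Hoeffding's inequality, this fails with probability at most $2J^2e^{-nN/648}\le0.01$. For an incoherent family,
$$\#\{\nu:\langle v_\nu,z\rangle\ge1\}\le18R^2\qquad\text{whenever }|z|\le3R.\tag{4}$$
Indeed, if $k$ vectors are counted, then Cauchy–Schwarz applied to their sum gives $k^2\le9R^2\big(k+k^2/(18R^2)\big)$.

**One patch.** Choose smooth radial functions $\chi,\tilde\chi:\mathbb R^Q\to[0,1]$, with gradients bounded by $C/R$ and Hessians bounded by $C/R^2$, such that:

- $\chi=1$ for $R/4\le|z|\le3R/2$, and $\chi=0$ unless $R/8\le|z|\le2R$;
- $\tilde\chi=1$ for $|z|\le2R$, and $\tilde\chi=0$ for $|z|\ge3R$.

For internal $\pi$, $a\in[6N,14N]$ and $g\in[0,1]$, define
$$m_\pi(z)=\operatorname*{smin}_{1\le i\le N}\big(\langle v_{\pi i},z\rangle+5i\big),\qquad G_\pi(z,a)=\chi(z)\operatorname{smin}(a,m_\pi(z)),$$
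$$\Lambda(g,a)=\frac1B\log\int e^{BgG_\pi(z,a)}\,\gamma(dz).$$
By rotation invariance, $\Lambda$ depends neither on $\pi$ nor on the hidden vectors.

**Lemma 2.** *(a) We have $|G_\pi|\le2R$, and the gradient and Hessian of $G_\pi$ in $(z,a)$ have norm at most $C$. The probability measure proportional to $e^{BgG_\pi(\cdot,a)}\gamma$ is $r^2$-strongly log-concave.*

*(b) We have $|\partial_g\Lambda|\le2R$, $|\partial_a\Lambda|\le1$ and $\|\nabla^2\Lambda\|\le CN^4$.*

*(c) There is a smooth function $A:[-1,6N]\to[6N,14N]$ with $|A'|\le8$ and $|A''|\le CN^4$ such that*
$$\Lambda(1,A(s))=s+7N.\tag{5}$$

*Proof.* (a) The function $\operatorname{smin}(a,m_\pi(z))$ is concave, and its gradient and Hessian are bounded by $C$. Its absolute value is at most $2R$ on the support of $\chi$. The product rule gives the stated bounds. By concavity, it also gives $\nabla_z^2G_\pi\preceq(C/R)I$. Therefore
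$$\nabla_z^2\big(r^2|z|^2-BgG_\pi\big)\succeq r^2(2-C/N)I\succeq r^2I.$$

(b) The first derivatives of $\Lambda$ are the means of $G_\pi$ and $g\,\partial_aG_\pi$ under the measure in (a). Its Hessian is the mean of $\nabla^2_{(g,a)}(gG_\pi)$ plus $B$ times the covariance matrix of these two functions. Both are $C$-Lipschitz in $z$, so their variances are at most $C/r^2$. Since $B/r^2=N^4$, the claim follows.

(c) Let
$$S=\{z:\ R/2\le|z|\le R,\ \ |\langle v_{\pi i},z\rangle|\le1\text{ for all }i\},\qquad w=(14N+1)\sum_{i=1}^Nv_{\pi i}.$$
Under $\gamma$, the variable $|z|^2$ has mean $R^2/2$ and variance $R^4/(2Q)$. Each $\langle v_{\pi i},z\rangle$ has variance $1/(2r^2)$. Chebyshev's inequality gives $\gamma(S)\ge1/2$. Since $S$ is symmetric and $|w|^2\le225N^3$,
$$\gamma(w+S)\ge e^{-r^2|w|^2}\gamma(S)\ge e^{-226B/N}.$$
On $w+S$ we have $\chi=1$ and $m_\pi\ge14N+1$, so $G_\pi=a$. Also $G_\pi\le a$ everywhere. Hence
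$$a-226/N\le\Lambda(1,a)\le a.\tag{6}$$

On the set $E=\{\chi<1/2\}\cup\{m_\pi<a\}$ we have $G_\pi\le a-c_0$. By (6), the measure in (a) with $g=1$ gives $E$ probability at most $e^{-B(c_0-226/N)}\le1/2$. The derivative $\partial_aG_\pi$ is nonnegative everywhere and at least $1/4$ outside $E$. Thus $\partial_a\Lambda(1,a)\ge1/8$.

By (6), the range of $\Lambda(1,\cdot)$ contains $[7N-1,13N]$ in its interior. The inverse function theorem and (b) now give $A$ and its derivative bounds. ∎

**Linking the patches.** Fix a smooth $\tau:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For a node $\nu$, write $u_\nu=\langle v_\nu,y_{|\nu|}\rangle$. Define the *gate* of the empty word to be $g_\varnothing=1$. For an internal node $\pi$ of length $j$, define
$$g_\pi=\tilde\chi(y_j)\,\tau(u_\pi-1)\prod_{|\nu|=j,\ \nu>\pi}\big(1-\tau(u_\nu)\big).$$
At most one gate of each length is nonzero. Indeed, $g_\pi>0$ forces $u_\pi>2$, which makes all earlier gates of that length vanish.

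Choose a smooth $\phi:\mathbb R\to[-1,6N]$ with $|\phi'|,|\phi''|\le C$ that equals the identity on $[0,5N+1]$. Put $s_0=0$. For $j=1,\dots,n$, with sums over internal words of length $j-1$, set
$$a_j=A(s_{j-1}),\qquad\bar g_j=\sum_\pi g_\pi,$$
$$F_j=\sum_\pi g_\pi\,G_\pi(y_j,a_j),\qquad s_j=\sum_\pi g_\pi\,\chi(y_j)\,\phi(m_\pi(y_j)).$$
Note that $s_j\in[-1,6N]$, and that $s_j$ does not involve $a_j$. The hard potential is $V(x)=W(x/r)$, where
$$W(y)=r^2|y|^2-B\sum_{j=1}^n\big(F_j-\Lambda(\bar g_j,a_j)\big).\tag{7}$$

**Lemma 3.** *For an incoherent family, $P\propto e^{-V}$ belongs to $\mathcal C(n,Q,N^{31})$.*

*Proof.* The number $a_j$ and the gates in $F_j$ depend only on $y_{<j}$, and at most one of these gates is nonzero. By the definition of $\Lambda$, the measure
$$\exp\big(B(F_j-\Lambda(\bar g_j,a_j))\big)\,\gamma(dy_j)\tag{8}$$
has mass one for every $y_{<j}$. The product of these kernels is proportional to $e^{-W}$, so they are its conditionals. Lemma 2(a) gives condition 2 of Definition 1 after rescaling by $r$. Condition 3 holds because $F_j$ vanishes near $y_j=0$.

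It remains to bound the joint Hessian. A gate of length $j$ vanishes for $|y_j|\ge3R$. Elsewhere, by (4), all but $CR^2$ of its factors are locally constant. Each factor lies in $[0,1]$ and has gradient and Hessian bounded by $C$. This gives the first row of the following table.

| Function | Gradient norm at most | Hessian norm at most |
|---|---|---|
| $g_\pi$ and $\bar g_j$ | $CN^{10}$ | $CN^{20}$ |
| $s_j$ | $CN^{11}$ | $CN^{21}$ |
| $a_j$ | $CN^{11}$ | $CN^{26}$ |

The second row follows from $|\phi|\le6N$ and the product rule, and the third from Lemma 2(c). The sums over $\pi$ cost no extra factor. Near a point where a gate is positive, only its term is present. The bounds extend to the closure of these points by continuity, and the sums vanish outside that closure.

By the table and Lemma 2(a,b), the Hessians of $F_j$ and $\Lambda(\bar g_j,a_j)$ have norm at most
$$C\big(R\cdot N^{20}+N^4\cdot N^{22}+N^{26}\big)\le CN^{26}.$$
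The $j$-th summand of (7) depends only on $y_{j-2},y_{j-1},y_j$. Each patch therefore occurs in at most three summands, and the Hessian of the whole sum also has norm at most $CN^{26}$. Hence
$$\|\nabla^2V\|\le2+(B/r^2)\,CN^{26}\le N^{31}.\qquad∎$$

**The cancellation.** Say that $y$ *misses* a node $\nu$ if
$$|u_\nu|<1\quad\text{or}\quad|y_{|\nu|}|>3R.\tag{9}$$
The hidden vectors enter (7) only through the numbers $u_\nu$. Thus $W(y)=\Phi(y,u(y))$ for a smooth function $\Phi$ that does not depend on the vectors. Let $W_t$ be obtained by replacing $u_\nu$ with $0$ for all $\nu>\nu_t$. It depends only on $v_{\nu_1},\dots,v_{\nu_t}$.

**Lemma 4.** *If $y$ misses $\nu_t,\dots,\nu_J$, then $W=W_t$ in a neighborhood of $y$.*

*Proof.* The hypothesis is an open condition, so it suffices to prove equality at $y$. Fix $y$ and treat $u$ as a free variable. Consider the open convex set of $u$ on which (9) holds for every $\nu\ge\nu_t$. It contains both $u(y)$ and its truncation. We show that $\partial\Phi/\partial u_\mu=0$ on this set for every $\mu>\nu_t$.

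Write $\mu=\pi i$ and $j=|\mu|$. By (9), the gates are locally independent of $u_\mu$. So $u_\mu$ acts only through $m_\pi$, which occurs in $F_j$ and $s_j$. In turn, $s_j$ acts only through $a_{j+1}$ in the next summand of (7). There is nothing to prove unless
$$g_\pi\,\chi(y_j)\,\frac{\partial m_\pi}{\partial u_\mu}\ne0,$$
which we now assume. Then $|y_j|\le2R$, so $|u_\mu|<1$.

*Step 1: the position of $\nu_t$.* Either $\pi$ is empty, or $g_\pi>0$ gives $u_\pi>2$ and $|y_{j-1}|<3R$. In both cases $\pi<\nu_t<\mu$. Since $\pi1$ immediately follows $\pi$, we have $i\ge2$. Let $\sigma=\pi(i-1)$ be the preceding sibling of $\mu$. By (3),
$$u_\sigma+5(i-1)\ge u_\mu+5i-1,$$
so $u_\sigma>3$. Thus (9) fails for $\sigma$, and $\sigma<\nu_t<\mu$. The nodes strictly between consecutive siblings are the proper descendants of the first one. Therefore $\sigma$ is internal, $j<n$, and $\nu_t\le\sigma N$, because $\sigma N$ is the last descendant of $\sigma$.

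*Step 2: the next normalizer reproduces $s_j$.* Every node of length $j$ after $\sigma$ comes after $\nu_t$, so it has $|u_\nu|<1$. Together with $u_\sigma>3$ and $|y_j|\le2R$, this gives $g_\sigma=1$. By (5),
$$F_{j+1}=G_\sigma(y_{j+1},a_{j+1}),\qquad\Lambda(\bar g_{j+1},a_{j+1})=s_j+7N.$$

*Step 3: $F_{j+1}$ does not respond to $a_{j+1}$.* Condition (9) holds for $\sigma N$. So either $\chi(y_{j+1})=0$, or $m_\sigma<5N+1<a_{j+1}-1$. In both cases $\partial F_{j+1}/\partial a_{j+1}=0$.

*Step 4: $F_j$ equals $s_j$.* By (2) and (3),
$$u_\mu+5i-\tfrac32\le m_\pi\le u_\mu+5i,$$
so $0<m_\pi<5N+1$. In this range $\operatorname{smin}(a_j,m_\pi)=m_\pi=\phi(m_\pi)$. Hence $F_j=s_j$ locally.

Combining Steps 2–4,
$$\frac{\partial\Phi}{\partial u_\mu}=-B\,\frac{\partial}{\partial u_\mu}\big(F_j+F_{j+1}-\Lambda(\bar g_{j+1},a_{j+1})\big)=-B\,\frac{\partial(F_j-s_j)}{\partial u_\mu}=0.\qquad∎$$

**Completing the proof.** Consider an algorithm that makes fewer than $J$ queries. Pad it to exactly $J-1$ queries, and regard its output as the $J$-th point. Run it with the $t$-th query answered using $W_t$, extending the algorithm arbitrarily to inconsistent answers.

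In this run, the $t$-th point depends only on the algorithm's randomness and on $v_{\nu_1},\dots,v_{\nu_{t-1}}$. By Hoeffding's inequality, for each $l\ge t$ it fails to miss $\nu_l$ with probability at most
$$2e^{-M/(18R^2)}\le2e^{-nN^{11}/18}.$$
There are at most $J^2$ pairs $(t,l)$. So with probability at least $0.99$, for every $t$ the $t$-th point misses $\nu_t,\dots,\nu_J$. On this event, Lemma 4 shows inductively that the run coincides with the run on $W$. In particular, the true output misses $\nu_J=(N)$. By averaging, there is an incoherent family for which the output misses $(N)$ with probability at least $0.98$.

For this family, Lemma 3 places the target in $\mathcal C(n,Q,\kappa)$. By (5) and (8), its first patch has density $\exp(B(F_1-7N))$ relative to $\gamma$. If $y$ misses $(N)$, then $F_1\le5N+1$. This event thus has target probability at most $e^{-B}$, and it depends only on the first patch. The total variation error on that patch is therefore at least $0.98-e^{-B}>1/4$. Hence at least $J\ge(N-1)^n$ queries are necessary. ∎

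## Appendix B: Upper Bounds

**Proof of Theorem 3(a).** Let $C_k=1+\kappa+\dots+\kappa^{k-1}$. We show by induction that the law of the last $k$ patches, given any value of the earlier ones, has Poincaré constant at most $C_k$. For $k=1$ this follows from strong log-concavity.

For the inductive step, fix the earlier patches. Write $z$ for the first of the last $k$ patches and $y$ for the rest. By (1) and Definition 1,
$$\operatorname{Cov}(\nabla_zV\mid z)\preceq(\kappa-1)I.$$
For a test function $f$, the conditional mean $\bar f(z)=\mathbb E[f\mid z]$ satisfies
$$\nabla\bar f=\mathbb E[\nabla_zf\mid z]-\operatorname{Cov}(f,\nabla_zV\mid z).$$
The covariance term has squared norm at most $(\kappa-1)\operatorname{Var}(f\mid z)$.

Put $\alpha=\mathbb E|\nabla_zf|^2$ and $\beta=\mathbb E|\nabla_yf|^2$. The induction hypothesis gives $\mathbb E\operatorname{Var}(f\mid z)\le C_{k-1}\beta$. The law of $z$ is $1$-strongly log-concave, so
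$$\begin{aligned}\operatorname{Var}f&\le\mathbb E\operatorname{Var}(f\mid z)+\mathbb E|\nabla\bar f|^2\\&\le C_{k-1}\beta+\Big(\sqrt\alpha+\sqrt{(\kappa-1)C_{k-1}\beta}\Big)^2\\&\le(1+\kappa C_{k-1})(\alpha+\beta).\end{aligned}$$
The last step uses Cauchy–Schwarz. Since $1+\kappa C_{k-1}=C_k$, the induction is complete. ∎

**Proof of Theorem 3(b).** We use Corollary 5 of [18], which states the following. Suppose that $\nabla V$ is $L$-Lipschitz, that $P$ has Poincaré constant at most $C_P$, and that $\mathrm{KL}(\mu_0\|P)\le K_0$. Run LD from $\mu_0$ with $T\ge9K_0/d$ and step size $h=\sqrt{K_0}/(2L\sqrt{dT})$. Stop at a uniform time in $[0,Th]$, taking a partial last step. Then the output law $\bar\mu$ satisfies
$$\mathrm{TV}(\bar\mu,P)^2\le32\,C_PL\sqrt{dK_0/T}.$$

Each conditional is $1$-strongly log-concave with mode zero, so its density at zero is at least $(2\pi)^{-Q/2}$. Since each $U_j$ is $\kappa$-smooth,
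$$P(x)\ge(2\pi)^{-d/2}e^{-\kappa|x|^2/2}=\kappa^{-d/2}\mu_0(x),\qquad\mu_0=\mathcal N(0,I_d/\kappa).$$
We may therefore take $K_0=d\kappa$, $L=\kappa$ and $C_P=n\kappa^{n-1}$. Then $T=\lceil1024\,n^2d^2\kappa^{2n+1}\varepsilon^{-4}\rceil$ suffices. ∎

**Proof of Theorem 3(c).** Let $\eta=\kappa-1$. Since $I\preceq\nabla^2U_j\preceq\kappa I$ and $\nabla U_j(0\mid x_{<j})=0$, we have $|\nabla U_j-x_j|\le\eta|x_j|$. Integration by parts gives
$$\mathbb E[|x_j|^2\mid x_{<j}]\le\mathbb E[\langle x_j,\nabla U_j\rangle\mid x_{<j}]=Q.$$
The Gaussian log-Sobolev inequality and the chain rule for relative entropy yield
$$\mathrm{KL}(P\,\|\,\mathcal N(0,I_d))\le\eta^2d/2.$$

Let $w$ be the density of $P$ relative to $\mathcal N(0,I_d)$. Since $w\log(1/w)\le1$, we have $\mathbb E_P(\log w)_+\le\eta^2d/2+1$. By Markov's inequality, $P(w>H)\le1/8$ for $H=e^{4\eta^2d+8}$.

Draw $k=\lceil8H\rceil$ independent standard Gaussian vectors $X^1,\dots,X^k$, and return $X^i$ with probability proportional to $w(X^i)$. This takes $k$ value queries and does not need the normalizer of $P$. By Jensen's inequality, the output density relative to $P$ is
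$$k\,\mathbb E\frac1{w(x)+w(X^2)+\dots+w(X^k)}\ge\frac k{w(x)+k-1}.$$
This is at least $7/8$ on $\{w\le H\}$. The total variation error is therefore at most $1/8+1/8=1/4$. ∎

**Proof of Corollary 1.** The lower bounds are Theorems 1 and 2. Theorem 3(b) with $\varepsilon=1/4$ gives $\mathsf T\le Cd^4\kappa^{2n+1}$. For $\kappa\le2$ this is at most $Cd^4e^{2(\kappa-1)n}$. Taking the smaller of this bound and that of Theorem 3(c) gives $Cd^4e^{4D}$. ∎
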